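# Symmetry and Global Convergence of Gradient Descent for Matrix Completion from a Random Start of Any Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that plain gradient descent on the unregularized factorized objective completes an incoherent positive semidefinite matrix from a Gaussian starting point of any scale. This includes the usual scale, at which the start is as large as the target and there is no initial spectral phase. For an $n\times n$ target of rank $r$ and incoherence $\mu$, and a factor with about $2r$ columns, $\widetilde O(\mu nr)$ observed entries suffice, and the whole trajectory follows that of the fully observed problem. With exactly $r$ columns, the iterates converge linearly from $\widetilde O(\mu nr^3)$ entries. Pruning the spare columns once gives linear convergence from $\widetilde O(\mu nr)$ entries. The condition number and the initial scale enter these sample sizes only through logarithms. The proof constructs a matrix norm in which the sampling error is a contraction, even on matrices that depend on the samples. It then uses the rotational symmetry of the initialization to show that this error cannot cancel the much weaker signal that leads the iterates away from saddle points.

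## 1 Introduction

We study the recovery of a positive semidefinite (PSD) matrix $M^*=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_r)U^\top\in\mathbb R^{n\times n}$ from some of its entries. Here $\lambda_1\ge\dots\ge\lambda_r>0$, and $U$ has orthonormal columns and rows of squared length at most $\mu r/n$. Each entry on or above the diagonal is observed independently with probability $p$, and $\Omega$ is the resulting symmetric index set. For a search rank $k\ge r$, the simplest approach is to solve

$$\min_{X\in\mathbb R^{n\times k}}f(X),\quad\text{where } f(X)=\frac1{4p}\|\mathcal P_\Omega(XX^\top-M^*)\|_F^2,\tag{1}$$

by gradient descent from a random point:

$$X_{j+1}=X_j-\eta\nabla f(X_j),\qquad X_0=\alpha G.\tag{2}$$

The matrix $G$ has i.i.d. $N(0,1/n)$ entries. The usual scale is $\alpha^2\approx\lambda_1$.

Li et al. (2016) describe the global landscape of the fully observed objective $\mathcal F(X)=\frac14\|XX^\top-M^*\|_F^2$. Their aim is to explain why simple algorithms need no careful initialization. They transfer the description to matrix sensing and leave matrix completion open, expecting that it requires a regularizer. With a penalty on the rows of $X$, there are indeed no spurious local minima (Ge et al., 2016, 2017; Chen and Li, 2019). Such results do not apply to (1). Nor does a benign landscape bound the running time of (2), since gradient descent can need exponential time to pass strict saddle points (Du et al., 2017).

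A second line of work follows the trajectory from a spectral initialization. Ma et al. (2020) and Chen et al. (2020) show that no row penalty is then needed, with sample sizes cubic and quadratic in $r$, respectively. Cai et al. (2026) reach $O(\mu nr\log n\log(n\kappa))$ entries, where $\kappa$ is the condition number, using a Riemannian method and a multiscale spectral initialization. For comparison, order $\mu nr\log n$ entries are necessary for matrix completion (Candès and Tao, 2010) and sufficient for nuclear norm minimization (Hariri, 2026).

The guarantees for random starts require $\alpha$ to be small. The first iterations are then a power method, which amounts to a spectral initialization (Stöger and Soltanolkotabi, 2021). Kim and Chung (2022) treat $r=1$. Ma and Fattahi (2024) treat general ranks with $\widetilde O(\kappa^6\mu^4nr^9)$ entries and $\|X_0\|_2^2\le\lambda_1/n$, under an alignment condition that they verify for Gaussian starts with $k\ge n/2$. Starts that are not small have been analyzed for phase retrieval (Chen et al., 2019) and for fully observed matrices (Chen et al., 2023). We know of no such result for matrix completion, even when $r=1$.

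The obstacle is a mismatch of sizes. The overlap $U^\top G$ is of order $\sqrt{k/n}$, while at a nearly optimal sample size the sampling error is only polylogarithmically small. At the usual scale, this error depends on $G$ from the first step. We therefore have to answer two questions. (I) Why does the sampling error stay small on iterates computed from the same samples? (II) Why does it not cancel the overlap and hold the iterates near a saddle point?

For the first question, we construct a submultiplicative norm that dominates the spectral norm and in which the sampling error is a contraction. For the second, we show that this norm respects the rotational symmetry of $G$ up to an error of order $\sqrt{k/n}$, even for reflections that depend on the trajectory. We obtain the following results for every initial scale and every fixed failure probability, with $\widetilde O$ hiding polylogarithmic factors.

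- With about $2r$ columns and $\widetilde O(\mu nr)$ entries, (2) follows the gradient flow of $\mathcal F$ from the same start. Its error after $j$ steps is $\widetilde O(1/(\eta j))$, for any spectrum (Theorem 4).
- With exactly $r$ columns and $\widetilde O(\mu nr^3)$ entries, (2) converges linearly to $M^*$ (Theorem 5).
- With about $2r$ columns and one pruning step, linear convergence holds from $\widetilde O(\mu nr)$ entries (Theorem 5).

Section 2 develops the two probabilistic tools. Section 3 analyzes a perturbed gradient flow for $\mathcal F$. Section 4 states the results for matrix completion, and Section 5 discusses their limits. The proofs are in the Appendix.

**Notation.** Rescaling $(M^*,X,\eta)$ to $(cM^*,\sqrt cX,\eta/c)$ preserves (2). We therefore assume $\max\{\lambda_1,\alpha^2\}=1$ and put $\kappa=1/\lambda_r$, which is the condition number when $\alpha^2\le\lambda_1$. Let $P=UU^\top$, $P_\perp=I-P$, and

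$$d=r+k,\qquad \nu=\frac{\mu r+k}{n},\qquad \beta=\sqrt{d/n},\qquad \varepsilon=\sqrt{\nu/p}.$$

We assume $\nu\le p$, so that $\beta\le\varepsilon\le1$. The sampling error is $\mathcal E(R)=p^{-1}\mathcal P_\Omega(R)-R$. It multiplies $R_{ij}$ by $\xi_{ij}=p^{-1}1_{\{(i,j)\in\Omega\}}-1$.

The symbol $\Lambda$ denotes $M^*$ on $\mathbb R^n$, the matrix $\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ on $\mathbb R^r$, and its extension by zero on $\mathbb R^d=\mathbb R^r\oplus\mathbb R^k$. We set $\lambda_i=0$ for $i>r$ and $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. We write $\|\cdot\|_2$ for the spectral norm, $\dagger$ for the pseudoinverse, and $[A,B]=AB-BA$.

The parameter $\ell\ge2+\log n$ is a logarithmic factor, and $C,C_0,C_1,\dots$ in numerical bounds are absolute constants. We write $x\lesssim y$ for $x\le\ell^Cy$. The exponent in a conclusion may depend on the exponents in the hypotheses. A number is *small* if it is at most $\ell^{-C}$ for a sufficiently large such $C$.

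## 2 A Generic Theory for Sampling Errors

Let $F=[U,H]\in\mathbb R^{n\times d}$, where $H$ has i.i.d. $N(0,1/n)$ entries and is independent of $\Omega$. Fix a set $\mathcal B$ of at most $e^{20\ell}$ matrices in $\mathbb R^{d\times d}$ of spectral norm at most one. We require that $\mathcal B$ be closed under transposition and contain $I_d$ and all $e_ae_b^\top$. Matrices with $r$ or $k$ rows or columns are padded with zeros according to $\mathbb R^d=\mathbb R^r\oplus\mathbb R^k$.

### 2.1 A Norm in Which the Sampling Error Contracts

We measure a matrix by the cost of building it from simple pieces.

**Definition 1.** A ***pattern*** $\pi$ is a formula built from $F$, $F^\top$ and $d\times d$ variables, each variable occurring once, by two operations:

- the matrix product;
- $(A,B)\mapsto\varepsilon^{-1}\mathcal E(AB)$, where $A$ is $n\times d$ and $B$ is $d\times n$.

Its size $|\pi|$ counts the occurrences of $F$, $F^\top$, variables and $\mathcal E$. The ***fluctuation*** of a $d\times d$ pattern is the multilinear map $\pi^\circ=\beta^{-1}(\pi-\mathbb E_H\pi)$. The expectation holds $\Omega$ and the variables fixed.

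**Definition 2.** The ***atoms*** are $F$, the members of $\mathcal B$, the $n\times d$ matrices $\sqrt\nu\,e_ae_b^\top$, and their transposes. An ***expression*** $x$ is built from atoms by the two operations above and by substitution into fluctuations $\pi^\circ$ with $|\pi|\le m_0=\lceil C_0\ell\rceil$. Its size $|x|$ counts all occurrences of atoms, $\mathcal E$ and $\circ$, including those inside patterns. Given a weight $\omega\ge1$, define

$$\|A\|=\inf\Big\{\sum_x|c_x|\,\omega^{|x|}\ :\ A=\sum_xc_x\,x\Big\}.$$

The sums are finite and range over expressions and the identity, which is given size zero.

The coefficients $c_x$ may depend on $\Omega$ and $H$ in any way. The next theorem is proved in Appendix A.1.

**Theorem 1.** For suitable $C_0$ and $\omega\lesssim1$, the following hold with probability at least $1-e^{-10\ell}$, simultaneously for all matrices of compatible sizes.

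(p1) $\|A\|_2\le\|A\|\lesssim n^3\|A\|_2$.

(p2) $\|I_n\|=\|I_d\|=1$, $\|A^\top\|=\|A\|$, and $\|AB\|\le\|A\|\|B\|$.

(p3) $\|\mathcal E(AB)\|\lesssim\varepsilon\|A\|\|B\|$ for $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{d\times n}$.

(p4) Every atom has norm $\lesssim1$, and $\|F^\top F-I\|\lesssim\beta$.

Trace moments for a single mask go back to Candès and Tao (2010). Hariri (2026) combines them with cumulants, a cycle bound and a connectivity count to control a dual certificate. We use the same three devices, applied to arbitrarily nested formulas and their Gaussian fluctuations.

### 2.2 Approximate Symmetry

Let $O\in\mathbb R^{k\times k}$ be symmetric and orthogonal, and put $\widetilde O=\mathrm{diag}(I_r,O)$. We next charge a higher price for the part of a matrix that breaks this symmetry.

**Definition 3.** Give $\pi(D_1,\dots,D_m)$ the cost $(2\omega)^{|\pi|}\prod_a\|D_a\|$ when all $D_a$ commute with $\widetilde O$, and give the identity cost one. Let $\|A\|_O\in[0,\infty]$ be the infimum of $\sum|\text{coefficient}|\cdot\text{cost}$ over representations of $A$ by such terms. For $s\in[\beta,1]$, define

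$$\|A\|_{O,s}=\inf\{\|A_0\|_O+s^{-1}\|A_1\|\ :\ A=A_0+A_1\}.$$

**Theorem 2.** On the event of Theorem 1, the following hold for all $s\in[\beta,1]$ and all $O$ with $\|\widetilde O\|\lesssim1$.

(p1) The norm $\|\cdot\|_{O,s}$ has properties (p2) and (p3) of Theorem 1.

(p2) $\|A\|\le\|A\|_{O,s}\le\|A\|/s$ and $\|F\|_{O,s}\lesssim1$.

(p3) For $D\in\mathbb R^{d\times d}$,

$$\|D\|_{O,s}\lesssim\|D\|+s^{-1}\|D-\widetilde OD\widetilde O\|\lesssim\|D\|_{O,s}.$$

The proof is in Appendix A.2. This theorem plays the role of the random sign sequences of Chen et al. (2019), but here $O$ may be chosen after seeing the data. We call $\|\cdot\|$ and the norms of Theorem 2 ***admissible***.

## 3 A Dynamical Analysis of Perturbed Matrix Factorization

Fix a horizon $T\ge1$ and $\delta\in(0,1)$, and put

$$\ell=2+\log\frac{nT}{\alpha\delta},\qquad \chi=\frac{k}{k-r+1}\,\delta^{-1/(k-r+1)},\qquad w(t)=\frac4{1+8t}.\tag{3}$$

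All times in this section lie in $[0,T]$. Let $\Theta=U^\top G$. With probability at least $1-\delta-e^{-10\ell}$,

$$\|\Theta\|_2\lesssim\beta,\qquad \beta\|\Theta^\dagger\|_2\le4\chi.\tag{4}$$

The first bound is Gaussian concentration. For the second, the pseudoinverse of a standard $r\times k$ Gaussian matrix has norm greater than $\tau e\sqrt k/(k-r+1)$ with probability at most $\tau^{-(k-r+1)}$ (Halko et al., 2011, Proposition A.3). When $r=1$, the same bound follows by bounding the Gaussian density on a ball.

We condition on $\Theta$ satisfying (4). Rotating the columns of $X_0$ does not change any $X_jX_j^\top$, so we may assume that $\Theta$ is lower triangular. We may then write $G=U\Theta+G_\perp$ with $G_\perp=P_\perp H$ and $H$ as in Section 2. We use the set $\mathcal B$ of Appendix B.1, which depends only on $\Theta$ and the problem parameters, and work on the event of Theorem 1.

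For a symmetric, piecewise continuous perturbation $E_t$, consider

$$\dot X=(\Lambda+E_t-XX^\top)X.\tag{5}$$

The matrix $M_t=XX^\top$ solves a Riccati equation with a classical explicit solution (see, e.g., Yan et al., 1994). For $K\succ0$, define

$$S(K,Y)=K(K+YY^\top)^{-1}K=K-Y(I+Y^\top K^{-1}Y)^{-1}Y^\top.$$

When $\|X_0\|_2<2$, let $K_t=\Xi_t^{-1}$, where

$$\dot Y=(\Lambda+E)Y,\quad Y_0=X_0(I-\tfrac14X_0^\top X_0)^{-1/2},$$
$$\dot\Xi=2I-(\Lambda+E)\Xi-\Xi(\Lambda+E),\quad \Xi_0=\tfrac14I.$$

Since $\frac{d}{dt}(Y^\top\Xi Y)=2Y^\top Y$, the matrix $K-S(K,Y)$ solves the same initial value problem as $M_t$. Hence

$$R_t:=M^*-M_t=\Lambda-K_t+S(K_t,Y_t).\tag{6}$$

### 3.1 Warm-up: The Fully Observed Case

When $E=0$, equation (5) is the gradient flow of $\mathcal F$. Then $K_t=W_t:=\Gamma_t^{-1}$, where

$$\Gamma_t=\tfrac14e^{-2t\Lambda}+2\int_0^te^{-2u\Lambda}\,du.$$

Put $a=\alpha(1-\alpha^2/4)^{-1/2}$. In coordinates adapted to $U$ and $G_\perp$, the flow is essentially described by

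$$\bar Y_t=a\begin{bmatrix}e^{t\Lambda}\Theta\\ I_k\end{bmatrix}\in\mathbb R^{d\times k},\qquad \bar S_t=S(W_t,\bar Y_t).$$

**Lemma 1.** We have $\|\bar S_t\|_2\le C\ell\,w(t)$.

The proof is in Appendix B.2. The residual thus has a polylogarithmic time integral for every spectrum. This is why $\kappa$ will enter the sample size only through logarithms.

### 3.2 General Perturbations

Split $\mathbb R^n$ into the $r$ lines spanned by the columns of $U$, followed by $\ker M^*$ as block $r+1$. Let $\mathrm{up}(A)$ be the strictly upper block triangular part of $A$, and let $\mathrm{low}(A)=A-\mathrm{up}(A)$. On $\mathbb R^r$ and $\mathbb R^k$, the blocks are the coordinates. Starting from $L_0=V_0=I$, define

$$\widetilde E=L^{-1}EL,\qquad \dot L=[\Lambda,L]+L\,\mathrm{low}(\widetilde E),\qquad \dot V=e^{-t\Lambda}\mathrm{up}(\widetilde E)e^{t\Lambda}V.\tag{7}$$

Differentiation gives $Y_t=L_te^{t\Lambda}V_tY_0$. Moreover, $L_t$ is lower triangular and $P_\perp V_t=P_\perp$.

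**Definition 4.** A square matrix $Q$ is ***$(\rho,u)$-near*** if $\|Q-I\|\lesssim\rho$ and $\|[\Lambda,Q]\|\lesssim\rho w(u)$.

For small $\rho$, this property passes to products, inverses and transposes. Definition 4 and the next two statements apply in every admissible norm. They are proved in Appendices B.3 and B.4.

**Theorem 3.** Suppose that $\rho$ is small and $\|E_u\|\le\rho w(u)$ for $u<t$. Then (7) has a solution on $[0,t]$, and the following hold for $u\le t$.

(p1) The matrices $L_u$ and $V_{u,t}=e^{u\Lambda}V_tV_u^{-1}e^{-u\Lambda}$ are $(\rho,u)$-near.

(p2) $\|K_u-W_u\|\lesssim\rho w(u)$.

**Lemma 2.** On $\mathbb R^n$ or $\mathbb R^d$, suppose that $\|S(W_u,Y)\|\lesssim w(u)$. Let $\rho$ be small, let $Q$ be $(\rho,u)$-near, and let $K\succ0$ satisfy $\|K-W_u\|\lesssim\rho w(u)$. Then

$$\|S(K,QY)-S(W_u,Y)\|\lesssim\rho w(u).$$

Thus $L_t$ and $K_t$ have little effect on (6). The difficulty is $V_t$, which acts before the exponential growth and could cancel $\Theta$. Theorem 2 is used to exclude this.

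## 4 Matrix Completion via Factorization

### 4.1 Matrix Completion as a Perturbed Matrix Factorization Problem

Let $X^{\rm full}(t)$ be the gradient flow of $\mathcal F$ started at the same $X_0$ as (2). Our main result is proved in Appendix C.

**Theorem 4.** Let $k\ge r$, $T\ge1$, $\delta\in(0,1)$ and $\zeta\in(0,1]$, and define $\ell$ and $\chi$ by (3). Suppose that

$$p\ge\frac{\chi^2}{\zeta^2}\,\ell^{C}\,\frac{\mu r+k}{n}\qquad\text{and}\qquad\eta\le\frac{\zeta}{\chi}\,\ell^{-C}.$$

Then, with probability at least $1-2\delta$, the iterates (2) satisfy the following for all $j\le T/\eta$.

(p1) $\|X_jX_j^\top-X^{\rm full}(\eta j)X^{\rm full}(\eta j)^\top\|_2\le\zeta/(1+\eta j)$.

(p2) $\|X_jX_j^\top-M^*\|_2\le C\ell/(1+\eta j)$.

For $k=2r+\lceil\log(1/\delta)\rceil$, we have $\chi\le2e$. Taking $\zeta=1$, it then suffices to observe $\mu nr\,\ell^{O(1)}$ entries, which is optimal up to the logarithmic factor. The theorem makes no assumption on $\lambda_r$ or on eigenvalue gaps, and it covers the usual scale $\alpha=\lambda_1=1$.

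### 4.2 Exact Recovery

To *prune* a matrix $X\in\mathbb R^{n\times k}$ is to multiply it on the right by the matrix of its $r$ leading right singular vectors. The next theorem is proved in Appendix D.

**Theorem 5.** Let $\ell=2+\log\frac{n\kappa}{\alpha\delta}$ and $j_0=\lceil\kappa\ell^{C_1}/\eta\rceil$. Suppose that

$$p\ge\chi^2\ell^{C_2}\,\frac{\mu r+k}{n}\qquad\text{and}\qquad\eta\le\chi^{-1}\ell^{-C_2}.$$

If $k=r$, run (2) unchanged. If $k>r$, prune $X_{j_0}$ and continue on the same samples. Then, with probability at least $1-2\delta$,

$$\|X_jX_j^\top-M^*\|_2\le\lambda_r\exp\Big(-\frac{\eta(j-j_0)}{4\kappa}\Big)\qquad\text{for all }j\ge j_0.$$

For $k=r$, we have $\chi=r/\delta$, so unmodified gradient descent recovers $M^*$ from $\widetilde O(\mu nr^3/\delta^2)$ entries. For $k=2r+\lceil\log(1/\delta)\rceil$, the sample size is $\widetilde O(\mu nr)$, and the largest allowed step reaches accuracy $\tau$ in $\widetilde O(\kappa\log(1/\tau))$ iterations. Neither sample size depends on $\tau$.

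## 5 Discussion

### 5.1 Landscapes and Trajectories

Li et al. (2016) propose to treat matrix completion as a perturbation of matrix factorization. Theorem 4 justifies this view along the trajectory, without a regularizer. It makes no claim about stationary points of (1) that the trajectory does not visit. Symmetry has a second role here. In their analysis it generates the saddle points, and in ours it prevents the sampling error from steering the iterates into them.

### 5.2 Remaining Gaps

For $k=r$, our sample size is cubic in the rank. The extra factor $r^2$ comes from the smallest singular value of the square Gaussian matrix $\Theta$, and we have not removed it. For $k>r$ without pruning, we prove only a sublinear rate over a horizon that enters the sample size logarithmically. Spare columns are known to cause sublinear convergence in symmetric matrix sensing as well (Xiong et al., 2023). We have not optimized the powers of $\ell$, and we do not treat rectangular matrices or noisy observations.

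# A Proofs of Results in Section 2

## A.1 Proof of Theorem 1

Call an $n\times d$ matrix *flat* if its spectral norm is at most one and its rows have length at most $\sqrt\nu$. The first lemma is a variant of Lemma A.1 of Hariri (2026).

**Lemma 3.** Let $A_a,B_a$ be flat, let $\|D_a\|_2\le1$, and let $v$ map $\{1,\dots,N\}$ onto $\{1,\dots,V\}$. With $T_a(i)=A_a^\top e_ie_i^\top B_a$,

$$\Big\|\sum_{i_1,\dots,i_V=1}^nD_0\,T_1(i_{v(1)})D_1\cdots T_N(i_{v(N)})D_N\Big\|_2\le\nu^{N-V}.$$

*Proof.* A label that occurs once can be summed in place, which gives the contraction $A_a^\top B_a$. Give each other label its own tensor factor $\mathbb R^n$. Replace its first, intermediate and last occurrences, respectively, by

$$\sum_iT_a(i)\otimes e_i^\top,\qquad\sum_iT_a(i)\otimes e_ie_i^\top,\qquad\sum_iT_a(i)\otimes e_i,$$

acting as the identity on the other tensor factors. The product of the resulting operators is the required sum. Both $\sum_iT_aT_a^\top$ and $\sum_iT_a^\top T_a$ are at most $\nu I$, so these operators have norms at most $\sqrt\nu$, $\nu$ and $\sqrt\nu$. A label with $m$ occurrences therefore contributes $\nu^{m-1}$. □

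**Lemma 4.** For an expression $x$ of size $m$ and an integer $q\ge\ell$, we have $\mathbb E\|x\|_2^{2q}\le(Cqm)^{Cqm}$.

*Proof.* **Part 1: the diagram.** Expand $\mathrm{Tr}(xx^\top)^q$ in indices. Its atoms form a cycle. Call the $n\times d$ and $d\times n$ atoms *legs*, and call the indices in $\mathbb R^n$ *vertices*. Each of the $N$ vertices lies between two legs. Each of the $h$ occurrences of $\mathcal E$ contributes a factor $\xi_{ij}$, which we draw as a *chord* joining the vertices at the ends of its argument. Note that $2N\le2qm$ and $h\le2qm$.

Cut the cycle where the trace closes, which creates at most one new vertex. The chords now span nested or nonoverlapping intervals of a line. We claim that they form a forest. A closed path of chords would cross every point of the line an even number of times. Take a chord $\mathcal E(AB)$ on this path whose interval is maximal. No other chord of the path crosses the index between $A$ and $B$, a contradiction. The chord graph therefore has at most $N+1-h$ components.

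Let $z$ be the number of fluctuations. Their patterns and variables are $d\times d$. Hence the vertices that belong to the pattern of a given fluctuation form a union of components, and these unions are disjoint.

**Part 2: expectation over $H$.** Split every $F$ as $[U,0]+[0,H]$ and apply Wick's formula. By inclusion and exclusion, the centering removes exactly those pairings in which the Gaussian legs of some fluctuation's pattern are paired only among themselves. In each remaining pairing, at least $z$ components are thus linked by a pair to another component. We can select $y\ge z/2$ pairs that form a forest on the components.

For each selected pair, use $\mathbb EH_{ia}H_{jb}=n^{-1}1_{\{i=j\}}1_{\{a=b\}}$. This gives a factor $1/n$, deletes the two legs, merges their vertices, and joins their other indices through a coordinate projection. The matrix factors still form disjoint cycles, and the number of cycles grows by at most one. We end with $N-y$ vertices, at most $y+1$ cycles, and at most $N+1-h-y$ chord components.

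For each unselected pair, put a fresh copy of $H$ on both legs and leave its expectation outside. A copy becomes flat after division by $\theta=\max\{1,\|H\|_2,\nu^{-1/2}\max_i\|H^\top e_i\|_2\}$. Gaussian concentration bounds the $L^{2qm}$ norm of $\theta$ by $C\sqrt{qm}$.

**Part 3: expectation over $\Omega$.** Expand the expected product of the $\xi$'s in cumulants. We obtain a sum over partitions of the chords into $b\le h/2$ blocks of size at least two. All chords of a block must carry the same unordered pair of labels. The cumulant of $\xi_{ij}$ of order $s$ is at most $s^sp^{1-s}$ in absolute value, by the moment-cumulant formula for a Bernoulli variable. A partition therefore has weight at most $h^hp^{b-h}$.

Impose the constraints through

$$1_{\{\{i,j\}=\{i',j'\}\}}=1_{\{i=i',\,j=j'\}}+1_{\{i=j',\,j=i'\}}-1_{\{i=j=i'=j'\}}.$$

This gives at most $3^h$ terms, each of which identifies the vertices into some number $V$ of freely summed labels. On these labels, the chord graph has at most $b$ distinct edges and at most $N+1-h-y$ components. Hence $(N-y)-V\ge h-b-1$.

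**Part 4: summation.** A product of at most $y+1$ traces on $\mathbb R^d$ is a sum of at most $d^{y+1}$ products of matrix entries. Inserting matrix units turns each such product into an entry of a single chain. By Lemma 3, each term is at most

$$\beta^{-z}\varepsilon^{-h}\cdot n^{-y}d^{y+1}\cdot h^hp^{b-h}\cdot\nu^{h-b-1}=\frac d\nu\,h^h\,\beta^{2y-z}\varepsilon^{h-2b}\le nh^h$$

times a product of at most $2N$ factors $\theta$. There are at most $2^{2N}(2N)^Nh^h3^h$ terms. Hölder's inequality and $q\ge\log n$ finish the proof. □

We now prove the theorem. There are at most $e^{C\ell m}$ expressions of size $m$. Apply Lemma 4 with $q$ a large multiple of $\ell$, followed by Markov's inequality and a union bound. With probability at least $1-e^{-10\ell}$,

$$\|x\|_2\le\omega_0^{|x|}\quad\text{whenever }|x|\le2m_0^2,\qquad\text{where }\omega_0=(C\ell m_0)^C.$$

Choose $C_0$ so that $2^{m_0}\ge4n^3\omega_0^2$, and put $\omega=2\omega_0$.

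We show by induction that $\|x\|_2\le\omega^{|x|}$ for all sizes. If $|x|>2m_0^2$, take a minimal subexpression $x'$ of size at least $m_0$, treating a fluctuation as a single operation on its arguments. Then $|x'|\le2m_0^2$. Expanded entrywise, the value of $x'$ is a combination of expressions of size at most two, with absolute coefficients summing to at most $n^3\|x'\|_2$. Since $x$ is linear in this value,

$$\|x\|_2\le n^3\omega_0^{|x'|}\,\omega^{|x|-|x'|+2}\le\omega^{|x|}.$$

This proves the first inequality in (p1), and the entrywise expansion proves the second. Properties (p2) to (p4) follow from Definition 2 and $\mathbb EF^\top F=I$.

## A.2 Proof of Theorem 2

By multilinearity,

$$\|\pi(D_1,\dots,D_m)\|\le\omega^{|\pi|}\prod_a\|D_a\|,\qquad\|\pi^\circ(D_1,\dots,D_m)\|\le\omega^{|\pi|+1}\prod_a\|D_a\|,$$

where the second bound requires $|\pi|\le m_0$. In particular $\|A\|\le\|A\|_O$, which gives (p2).

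For (p1), note that patterns are closed under transposition, products and $\varepsilon^{-1}\mathcal E$. Given $A=A_0+A_1$ and $B=B_0+B_1$, measure the term $A_0B_0$ in $\|\cdot\|_O$ and the other three terms in $\|\cdot\|$.

The first inequality in (p3) follows by splitting $D$ into $(D\pm\widetilde OD\widetilde O)/2$. For the second, it suffices to show that each $d\times d$ term of Definition 3 is within $\beta\omega$ times its cost, in $\|\cdot\|$, of a matrix that commutes with $\widetilde O$.

If $|\pi|>m_0$, the zero matrix will do, since $2^{-m_0}\le\beta$. Otherwise use $(\mathbb E_H\pi)(D_1,\dots,D_m)$, for which the difference is $\beta\pi^\circ(D_1,\dots,D_m)$. For fixed $O$ and $D_a$ commuting with $\widetilde O$, replacing $H$ by $HO$ conjugates $\pi$ by $\widetilde O$ and preserves the law of $H$. The expectation therefore commutes with $\widetilde O$. This identity holds for every $O$ and $D_a$, so it also holds for choices that depend on the data.

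# B Proofs of Results in Section 3

## B.1 The Set $\mathcal B$

Pad $\{1,\dots,k+1\}$ to a length that is a power of two. At each dyadic level, the indices are divided into consecutive intervals $\mathcal I$, each with a left and a right half. Let $c(\mathcal I)$ be the last index of the left half. For every row $(\sigma_{\mathcal I})$ of a Hadamard matrix indexed by these intervals, consider the sequences

$$x_i=\sigma_{\mathcal I}\,\big((1+s)|\lambda_i-\lambda_{c(\mathcal I)}|\big)^m\,e^{-s|\lambda_i-\lambda_{c(\mathcal I)}|},\qquad i\in\mathcal I,\quad m\in\{0,1\},\quad s\in[0,T],\tag{8}$$

restricted either to all left halves or to all right halves. Also let $Z_t=(I+\bar Y_t^\top\Gamma_t\bar Y_t)^{-1}$. We list the following matrices:

- the projections onto initial segments of the coordinates of $\mathbb R^d$, together with $\Theta$ and $\Theta^\dagger$;
- the diagonal matrices on $\mathbb R^r$ and $\mathbb R^k$ given by (8);
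- $\bar S_t$, $\bar Y_tZ_t$ and $Z_t$ for $t\in[0,T]$.

These families are bounded and Lipschitz in their parameter, with absolute constants. For the last family, put $\bar M=\bar YZ\bar Y^\top$. Then $0\preceq\bar M\preceq W\preceq5I$, and

$$\dot Z=-2(\bar YZ)^\top\bar YZ,\qquad\tfrac d{dt}(\bar YZ)=(\Lambda-2\bar M)\bar YZ.$$

Both $\bar M$ and $W$ solve $\dot M=\Lambda M+M\Lambda-2M^2$, and $\bar S=W-\bar M$.

Let $\mathcal B$ contain $A/\|A\|_2$ and its transpose for each nonzero listed $A$ whose parameter lies on a grid of mesh $e^{-4\ell}$, along with $I_d$ and the matrix units. Then $|\mathcal B|\le e^{20\ell}$. By Theorem 1 and (4),

$$\|\Theta\|\lesssim\beta,\qquad\beta\|\Theta^\dagger\|\lesssim\chi,\qquad\|A\|\lesssim\|A\|_2+1/T\quad\text{for all listed }A.\tag{9}$$

**Lemma 5.** The following hold in every admissible norm.

(i) A function of $\Lambda$ has norm $\lesssim$ its maximum absolute value plus its total variation on the spectrum.

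(ii) Let $A$ be $n\times n$ or $r\times r$, and let $A'$ be $e^{-s\Lambda}\mathrm{up}(A)e^{s\Lambda}$ or $e^{s\Lambda}\mathrm{low}(A)e^{-s\Lambda}$, with $s\in[0,T]$. Then $\|A'\|\lesssim\|A\|$ and $\|[\Lambda,A']\|\lesssim w(s)\|A\|$.

In the norm of Definition 2, part (i) also holds for $\Sigma$. In that norm, the bound on $\|A'\|$ also holds for $r\times k$ and $k\times r$ matrices, with $\Sigma$ acting on $\mathbb R^k$.

*Proof.* A matrix $D$ supported on $\mathbb R^r$ commutes with every $\widetilde O$. Thus $D$ and $UDU^\top$ have admissible norm $\lesssim\|D\|$. Summation by parts over the projections gives (i).

For (ii), we use the classical dyadic decomposition of triangular truncation. Each pair $i<j$ is split between the two halves of exactly one dyadic interval, and there $\lambda_i-\lambda_j=|\lambda_i-\lambda_c|+|\lambda_j-\lambda_c|$. By the orthogonality of Hadamard columns, the part of $e^{-s\Lambda}\mathrm{up}(A)e^{s\Lambda}$ at one level is an average of products $DAD'$, with $D,D'$ diagonal and given by (8) with $m=0$. Its commutator with $\Lambda$ is $(1+s)^{-1}$ times a sum of two such averages, each with $m=1$ on one side. There are $O(\ell)$ levels. Transposition handles the strictly lower part, and subtraction at $s=0$ handles the diagonal part. □

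As functions of $\lambda\in[0,1]$, the quantities $\Gamma_t$ and

$$\lambda\Gamma_t=1-(1-\tfrac\lambda4)e^{-2t\lambda},\qquad W_t-\lambda=\frac{1-\lambda/4}{1/4+2\int_0^te^{2u\lambda}du}$$

are monotone. Hence $w(t)I\preceq W_t$ and $\Lambda\preceq W_t\preceq\Lambda+w(t)I$, and Lemma 5 gives

$$\|\Gamma_t\|\lesssim1/w(t),\quad\|\Lambda\Gamma_t\|\lesssim1,\quad\|W_t-\Lambda\|\lesssim w(t),\quad\|\Lambda e^{-s\Lambda}\|\lesssim w(s).\tag{10}$$

We also use $\int_0^Tw\lesssim1$ and $\int_0^tw(t-u)w(u)\,du\lesssim w(t)$.

## B.2 Proof of Lemma 1

Write $x=W_ty$ with $y=(y_1,y_2)\in\mathbb R^r\oplus\mathbb R^k$. Then

$$q:=x^\top\bar S_t^{-1}x=y^\top W_ty+a^2\|\Theta^\top e^{t\Lambda}y_1+y_2\|_2^2.$$

Since $\|y_2\|_2^2\le q/w(t)$, equations (3) and (4) give

$$\|e^{t\Lambda}y_1\|_2\le\|\Theta^\dagger\|_2\big(a^{-1}+w(t)^{-1/2}\big)\sqrt q\le e^{c\ell}\sqrt{w(t)q}$$

for an absolute constant $c$. The coordinates with $t\lambda_i>c\ell$ therefore contribute at most $25w(t)q$ to $\|x\|_2^2$. On all other coordinates $W_t\le C\ell w(t)$, so they contribute at most $C\ell w(t)q$. This proves the lemma.

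## B.3 Proof of Theorem 3

From (7),

$$L_u-I=\int_0^ue^{(u-v)\Lambda}L_v\,\mathrm{low}(\widetilde E_v)\,e^{-(u-v)\Lambda}\,dv.$$

As long as $\|L-I\|\le1/2$, Lemma 5 bounds the integrand by $\lesssim\rho w(v)$ and its commutator with $\Lambda$ by $\lesssim\rho w(v)w(u-v)$. By continuity, $L_u$ exists on $[0,t]$ and is $(\rho,u)$-near.

Next, $\partial_vV_{u,v}=g_vV_{u,v}$ with $g_v=e^{-(v-u)\Lambda}\mathrm{up}(\widetilde E_v)e^{(v-u)\Lambda}$. We have $\|g_v\|\lesssim\rho w(v)$ and $\|[\Lambda,g_v]\|\lesssim\rho w(u)w(v-u)$. Grönwall's inequality, applied to $V_{u,v}$ and then to $[\Lambda,V_{u,v}]$, completes (p1).

For (p2), the difference $\Delta=\Xi-\Gamma$ satisfies

$$\Delta_u=-\int_0^ue^{-(u-v)\Lambda}(E_v\Xi_v+\Xi_vE_v)e^{-(u-v)\Lambda}\,dv.$$

After multiplication by $W_u$ on both sides, the first summand is

$$\big(W_ue^{-(u-v)\Lambda}\big)\,E_v\,(\Xi_vW_v)\,\big(\Gamma_vW_ue^{-(u-v)\Lambda}\big),$$

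and the second is its transpose. As long as $\|\Xi_vW_v\|\le2$, (10) bounds each by $\lesssim\rho w(u-v)w(v)$. Thus $\|W_u\Delta_uW_u\|\lesssim\rho w(u)$ and $\|\Delta_uW_u\|\lesssim\rho$. Since $\Xi W=I+\Delta W$, the condition persists by continuity. Finally, $K-W=-W\Delta W(I+\Delta W)^{-1}$.

## B.4 Proof of Lemma 2

We drop the subscript $u$. By (10), $WQ^{-\top}\Gamma=Q^{-\top}+[W,Q^{-\top}]\Gamma$ and $K\Gamma$ both differ from $I$ by $\lesssim\rho$. Hence the symmetric matrix $K_1=Q^{-1}KQ^{-\top}$ equals $(I+D)W$ with $\|D\|\lesssim\rho$. Write $S=S(W,Y)$. Then $\Gamma(K_1+YY^\top)\Gamma=S^{-1}+\Gamma D$, and so

$$S(K,QY)=Q\,S(K_1,Y)\,Q^\top=Q(I+D)(I+S\Gamma D)^{-1}S\,(I+D)^\top Q^\top.$$

Since $\|S\Gamma\|\lesssim1$, a Neumann series gives the claim.

# C Proof of Theorem 4

The event (4) and the event of Theorem 1 hold together with probability at least $1-2\delta$. The rest of the proof is deterministic. Let $g$ be a large absolute constant, and put

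$$\sigma=\zeta\ell^{-g},\qquad\rho=\sigma\ell^{-g}/\chi.$$

For $C\ge6g$, the assumptions give $\beta,\varepsilon,\eta\le\rho\ell^{-g}$. No exponent hidden in $\lesssim$ below depends on $g$.

**Interpolation.** At step $j$, let $M=X_jX_j^\top$, $R=M^*-M$ and $D=R+\mathcal E(R)$, so that $X_{j+1}=(I+\eta D)X_j$. The path $X(\eta j+\tau)=(I+\tau D)X_j$, for $0\le\tau<\eta$, solves (5) with

$$E_{\eta j+\tau}=\mathcal E(R)-\tau D^2(I+\tau D)^{-1}+\tau(DM+MD)+\tau^2DMD.\tag{11}$$

**Coordinates.** By Theorem 1(p4) and (9), both $G^\top G$ and $G_\perp^\top G_\perp$ differ from $I$ by $\lesssim\beta$. In particular $\|X_0\|_2<2$. Define

$$B_0=\Big(I-\frac{\alpha^2(G^\top G-I)}{4-\alpha^2}\Big)^{-1/2},\qquad\widehat F=[U,\;G_\perp(G_\perp^\top G_\perp)^{-1/2}],\qquad J=(G_\perp^\top G_\perp)^{1/2}B_0.$$

Then $Y_0=aGB_0$, and binomial series give $\|B_0-I\|,\|J-I\|,\|\widehat F-F\|\lesssim\beta$. Thus $\widehat F$ has norm $\lesssim1$ in every admissible norm.

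Let $N_t=a^{-1}U^\top e^{t\Lambda}V_tY_0$. Since $P_\perp V_t=P_\perp$, for $u\le t$ we have

$$e^{u\Lambda}V_tY_0=\widehat F\widehat Y_{u,t},\qquad Y_u=L_uV_{u,t}^{-1}\widehat F\widehat Y_{u,t},\qquad\text{where }\widehat Y_{u,t}=a\begin{bmatrix}e^{-(t-u)\Lambda}N_t\\J\end{bmatrix}.\tag{12}$$

Equation (7) gives

$$\dot N=\Lambda N+\mathrm{up}(U^\top\widetilde EU)N+U^\top\widetilde EG_\perp B_0,\qquad N_0=\Theta B_0.\tag{13}$$

The columns of $\widehat F$ are orthonormal and $W_u\widehat F=\widehat FW_u$. Hence, for every $\widehat Y\in\mathbb R^{d\times k}$,

$$S(W_u,\widehat F\widehat Y)=w(u)(I-\widehat F\widehat F^\top)+\widehat F\,S(W_u,\widehat Y)\,\widehat F^\top.\tag{14}$$

We will maintain two conditions up to a time $t\le T$.

(H1) $\|E_u\|\le\rho w(u)$ for $u<t$.

(H2) For $u\le t$, we have $N_u=A_ue^{u\Lambda}\Theta B_u$, where $A_u$ is lower triangular and

$$\max\{\|A_u-I\|,\ \|B_u-I\|,\ \|[\Lambda,A_u]\|/w(u)\}\le\sigma.$$

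The argument has four components. The first turns a bound on the residual into a bound on the perturbation. For an admissible norm, let $\|R\|_{\rm f}$ be the infimum of $\sum_i\|A_i\|\|B_i\|$ over decompositions $R=\sum_iA_iB_i$ with inner dimension $d$. Then $\|R\|\le\|R\|_{\rm f}$ and $\|\mathcal E(R)\|\lesssim\varepsilon\|R\|_{\rm f}$.

**Lemma 6.** Work in any admissible norm, and let $u=\eta j$. Suppose that $\|R_u\|\lesssim w(u)$ and that the columns of $M_u$ lie in the range of $Q\widehat F$ for some $(\rho,u)$-near $Q$. Then $\|R_u\|_{\rm f}\lesssim w(u)$, and $\|E_v\|\le\rho w(v)/2$ for $u\le v<u+\eta$.

The second compares the trajectory with the unperturbed one. Put

$$\bar R_u=\Lambda-W_u+w(u)(I-\widehat F\widehat F^\top)+\widehat F\bar S_u\widehat F^\top.$$

By Lemma 1, (9) and (10), $\|\bar R_u\|_2\le C\ell w(u)$ and $\|\bar R_u\|\lesssim w(u)$.

**Lemma 7.** For any perturbation satisfying (H1) and (H2), and all $u\le t$,

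$$\|R_u-\bar R_u\|\lesssim\sigma w(u),\qquad\|S(W_u,\widehat Y_{u,t})\|\lesssim w(u).$$

The third uses symmetry to gain a factor $\beta$ in the last term of (13).

**Lemma 8.** For the perturbation (11), conditions (H1) and (H2) with $t>0$ imply

$$\|U^\top\widetilde E_tG_\perp B_0B_t^{-1}e^{-t\Sigma}\|\lesssim\beta\rho\,w(t).$$

The fourth shows that the overlap is then preserved.

**Lemma 9.** For the perturbation (11), (H1) implies (H2).

Now suppose that (H1) holds for $t=\eta j\le T$, as it does for $j=0$. Lemmas 9 and 7 give $\|R_t-\bar R_t\|\lesssim\sigma w(t)$. By (12), Lemma 6 applies with $Q=L_t$ and extends (H1) by one step. By induction,

$$\|R_t-\bar R_t\|\lesssim\sigma w(t),\qquad\|R_t\|_{\rm f}\lesssim w(t)\qquad\text{for all }t=\eta j\le T.\tag{15}$$

This gives (p2). For $E=0$, both conditions hold with $A_u=I$ and $B_u=B_0$. By Lemma 7, the residual of $X^{\rm full}$ is therefore also within $\lesssim\sigma w(t)$ of $\bar R_t$. This gives (p1).

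## C.1 Proof of Lemma 6

Since $R_uP_\perp=-M_uP_\perp$, we have

$$R_u=(R_uU)U^\top+(Q\widehat F)(\widehat F^\top Q^{-1}R_uP_\perp).$$

Thus $\|R_u\|_{\rm f}\lesssim w(u)$. In (11) we then have $\|D\|\lesssim w(u)$ and $\|M\|\lesssim1$. The inverse exists, and $\|E_v\|\lesssim(\varepsilon+\eta)w(u)$. Since $w(u)\le9w(v)$, this is at most $\rho w(v)/2$.

## C.2 Proof of Lemma 7

By (H2), $\widehat Y_{u,u}=\mathrm{diag}(A_u,JB_u^{-1})\,\bar Y_uB_u$, and the first factor is $(\sigma,u)$-near. With $D=B_uB_u^\top-I$, the Woodbury identity gives

$$S(W_u,\bar Y_uB_u)=\bar S_u-\bar Y_uZ_u\big(I+D(I-Z_u)\big)^{-1}D\,(\bar Y_uZ_u)^\top.$$

Since $\bar YZ=W(W+\bar Y\bar Y^\top)^{-1}\bar Y$, we have $(\bar YZ)(\bar YZ)^\top\preceq\bar S$. By Lemma 1 and (9), the subtracted term has norm $\lesssim\sigma w(u)$. Lemma 2 then yields

$$\|S(W_u,\widehat Y_{u,u})-\bar S_u\|\lesssim\sigma w(u).$$

Lift this estimate by (14), and apply Theorem 3 and Lemma 2 twice. The choice $(K,Q)=(K_u,L_u)$ gives the first claim, by (6). The choice $(K,Q)=(W_u,V_{u,t})$ gives the second, after compressing (14) by $\widehat F$.

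## C.3 Proof of Lemma 8

Let $I_\theta$ project $\mathbb R^k$ onto the coordinates with $\lambda_j\le\theta$. We will show that

$$\|U^\top\widetilde E_tG_\perp B_0B_t^{-1}I_\theta\|\lesssim\min\{1,\beta e^{\theta t}\}\,\rho w(t)\qquad\text{for all }\theta\ge0.\tag{16}$$

This suffices, because $e^{-t\Sigma}=\int_0^\infty te^{-\theta t}I_\theta\,d\theta$ and

$$\int_0^\infty te^{-\theta t}\min\{1,\beta e^{\theta t}\}\,d\theta=\beta(1+\log(1/\beta)).$$

By Lemmas 7 and 6, the bound in (H1) also holds at $u=t$. This proves (16) when $s_*:=\beta e^{\theta t}$ exceeds one. Assume from now on that $s_*\le1$. Then $\theta t\le\ell$, so $\min\{1,\theta\}\lesssim w(t)$.

**Part 1: the reflection.** Let $\Pi$ be the orthogonal projection onto the range of $B_t^{-1}I_\theta$, that is,

$$\Pi=B_t^{-1}I_\theta\big(I+I_\theta(B_t^{-\top}B_t^{-1}-I)I_\theta\big)^{-1}I_\theta B_t^{-\top}.$$

Put $O=I-2\Pi$. Then $\|\widetilde O\|\lesssim1$.

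The matrix $\Theta_t=\beta^{-1}e^{t\Lambda}\Theta e^{-t\Sigma}$ is lower triangular, and $\|\Theta_t\|\lesssim1$ by Lemma 5. We have $N_tB_t^{-1}I_\theta=\beta A_t\Theta_te^{t\Sigma}I_\theta$. By triangularity, the rows of this matrix with $\lambda_i>\theta$ vanish. Hence

$$\|N_t\Pi\|\lesssim s_*,\qquad\|\Lambda N_t\Pi\|\lesssim s_*w(t).\tag{17}$$

**Part 2: approximate invariance at earlier times.** For $u\le t$, let $\widehat S_u=S(W_u,\widehat Y_{u,t})$. Then $\widetilde O\widehat S_u\widetilde O=S(W_u,\widetilde O\widehat Y_{u,t}O)$, and

$$\widetilde O\widehat Y_{u,t}O=\begin{bmatrix}I&-2e^{-(t-u)\Lambda}N_t\Pi J^{-1}\\0&OJOJ^{-1}\end{bmatrix}\widehat Y_{u,t}.$$

By (17) and $\|J-I\|\lesssim\beta$, the block matrix is $(s_*,u)$-near. If $s_*$ is small, Lemmas 7 and 2 give

$$\|\widehat S_u-\widetilde O\widehat S_u\widetilde O\|\lesssim s_*w(u).$$

If $s_*$ is not small, then $1\lesssim s_*$ and the same bound follows from Lemma 7 alone. By Theorem 2(p3) and (14),

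$$\|S(W_u,\widehat F\widehat Y_{u,t})\|_{O,s}\lesssim w(u)\qquad\text{for all }u\le t\text{ and }s\in[s_*,1].\tag{18}$$

**Part 3: the perturbation inherits the symmetry.** Let

$$\varphi(s)=\sup_{u\le t}\frac{\|E_u\|_{O,s}}{w(u)}.$$

Then $\varphi(1)\le\rho$. Definition 3 gives $\varphi(s')\le2\varphi(s)$ whenever $s/2\le s'\le s$.

Suppose that $\varphi(s)\le\rho$ for some $s\in[s_*,1]$, and work in the norm $\|\cdot\|_{O,s}$. By Theorem 3, $L_uV_{u,t}^{-1}$ is $(\rho,u)$-near and $\|K_u-W_u\|_{O,s}\lesssim\rho w(u)$. Lemma 2, together with (6), (12) and (18), gives $\|R_u\|_{O,s}\lesssim w(u)$ for all $u\le t$. Lemma 6 then gives $\varphi(s)\le\rho/2$. It follows that $\varphi(\max\{s/2,s_*\})\le\rho$. Repeating this finitely many times yields $\varphi(s_*)\le\rho$.

Consequently, $D=F^\top\widetilde E_tP_\perp F$ satisfies $\|D\|_{O,s_*}\lesssim\rho w(t)$. The upper right block of $D-\widetilde OD\widetilde O$ is $2U^\top\widetilde E_tG_\perp\Pi$. By Theorem 2(p3), it has norm $\lesssim s_*\rho w(t)$. Since $\Pi B_t^{-1}I_\theta=B_t^{-1}I_\theta$ and $\|B_0-I\|\lesssim\beta$, this proves (16).

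## C.4 Proof of Lemma 9

The matrix $\Theta_u^\dagger=\beta e^{u\Sigma}\Theta^\dagger e^{-u\Lambda}$ is lower triangular. It satisfies $\|\Theta_u^\dagger\|\lesssim\chi$ and $\Theta_u^\dagger\Theta_u=\mathrm{diag}(I_r,0)$. Starting from $A_0=I$ and $B_0$, solve

$$\dot A=[\Lambda,A]+A\,\mathrm{low}(\Psi)\,\Theta_u^\dagger,\qquad\dot B=\beta\Theta^\dagger e^{-u\Lambda}\mathrm{up}(\Psi)e^{u\Sigma}B,$$

where $\Psi=\beta^{-1}A^{-1}(\dot N-\Lambda N)B^{-1}e^{-u\Sigma}$. Then $A$ stays lower triangular. The product $\widetilde N=Ae^{u\Lambda}\Theta B$ satisfies

$$\tfrac d{du}\widetilde N-\Lambda\widetilde N=\beta A\Psi e^{u\Sigma}B=\dot N-\Lambda N.$$

Since $\widetilde N_0=N_0$, we have $\widetilde N=N$. By (13),

$$\Psi=A^{-1}\Big(\mathrm{up}(U^\top\widetilde EU)A\Theta_u+\beta^{-1}U^\top\widetilde EG_\perp B_0B^{-1}e^{-u\Sigma}\Big).$$

As long as the bounds in (H2) hold, Lemmas 5 and 8 give $\|\Psi_u\|\lesssim\rho w(u)$. Hence $\|B_u-I\|\lesssim\beta+\chi\rho$. The argument used for $L$ in Appendix B.3 gives $\|A_u-I\|\lesssim\chi\rho$ and $\|[\Lambda,A_u]\|\lesssim\chi\rho w(u)$.

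Since $\beta+\chi\rho\le2\sigma\ell^{-g}$, all three quantities in (H2) are at most $\sigma/2$. By continuity, the solution exists and satisfies (H2) on $[0,t]$.

# D Proof of Theorem 5

Apply the proof of Theorem 4 with $\zeta=1$ and $T=\kappa\ell^{C_1}+1$. The logarithm in (3) is then at most $C_1+2$ times the logarithm in Theorem 5. From now on, $\ell$ denotes the former. Let $g'$ be a large absolute constant. Choosing $C_1$ and then $C_2$ large, we obtain $\varepsilon+\eta\le\ell^{-g'}$ and, by (15),

$$\|R\|_{\rm f}\le\ell^{-3g'}\lambda_r\qquad\text{at step }j_0.$$

**Part 1: pruning.** By Weyl's inequality, pruning removes from $M=\Lambda-R$ the matrix

$$\frac1{2\pi i}\oint_{|z|=\lambda_r/2}z\sum_{m\ge0}\big(-(z-\Lambda)^{-1}R\big)^m(z-\Lambda)^{-1}\,dz.$$

The term $m=0$ integrates to zero. By Lemma 5(i), the real and imaginary parts of $(z-\Lambda)^{-1}$ have norm $\lesssim1/\lambda_r$. The removed matrix therefore has $\|\cdot\|_{\rm f}\lesssim\|R\|_{\rm f}$.

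Renumber step $j_0$ as step zero, and write $R_j$ for the residual at step $j$. Whether or not pruning was needed, the factor now has $r$ columns and $\|R_0\|_{\rm f}\le\ell^{-2g'}\lambda_r$.

**Part 2: linear convergence.** We prove by induction that

$$\|R_j\|_{\rm f}\le b_j:=\ell^{-g'}\lambda_re^{-\eta\lambda_rj/4}.$$

With $A=I-\eta\Lambda$ and $D_i=R_i+\mathcal E(R_i)$, one gradient step reads

$$R_{i+1}=AR_iA+\eta(\Lambda Q_i+Q_i^\top\Lambda+Q_i'),$$

where

$$Q_i=-\mathcal E(R_i)-\tfrac\eta2R_i\Lambda,\qquad Q_i'=D_iR_i+R_iD_i-\eta D_i(\Lambda-R_i)D_i.$$

For $i<j$, the induction hypothesis gives $\|Q_i\|\lesssim(\varepsilon+\eta)b_i$ and $\|Q_i'\|\lesssim b_i^2$. Lemma 5(i) gives, for every $m\ge0$,

$$\|A^m\|\lesssim1,\qquad\|PA^m\|\lesssim e^{-\eta\lambda_rm},\qquad\|\Lambda A^m\|\lesssim w(\eta m)e^{-\eta\lambda_rm/2}.$$

Unroll the recursion and use $\sum_m\eta w(\eta m)e^{-\eta\lambda_rm/4}\le C\log(2\kappa)$. We obtain

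$$\|PR_j\|\lesssim\|R_0\|e^{-\eta\lambda_rj}+(\varepsilon+\eta+b_0/\lambda_r)\,b_j\lesssim\ell^{-g'}b_j.$$

In particular, $PM_jP$ has rank $r$, where $M_j=\Lambda-R_j$. Since $M_j$ has rank at most $r$, its Schur complement vanishes:

$$P_\perp R_jP_\perp=-P_\perp R_jP\,(I-\Lambda^\dagger R_jP)^{-1}\Lambda^\dagger\,PR_jP_\perp.$$

Thus every term of $R_j=PR_j+P_\perp R_jP+P_\perp R_jP_\perp$ contains a factor $P=UU^\top$, and

$$\|R_j\|_{\rm f}\lesssim\|PR_j\|+\|PR_j\|^2/\lambda_r\lesssim\ell^{-g'}b_j.$$

For large $g'$, this is at most $b_j$, which completes the induction. Since $\|R_j\|_2\le\|R_j\|_{\rm f}$, the theorem follows.
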